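# Learning to Stabilize Linear Systems is Hard Exactly When Noise Dominates Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Some linear systems cannot be stabilized from polynomially many samples. Existing results give particular hard examples and sufficient conditions for easy learning. We give a condition that is necessary and sufficient for every controllable system. Let $\gamma^2$ be the largest generalized eigenvalue of the noise Gramian relative to the control Gramian, both restricted to the modes that are unstable or nearly unstable. The local minimax sample complexity of stabilization is polynomial in the dimension if and only if $\gamma$ is. If the spectrum is separated from the unit circle, the required input energy is $\gamma^2\log(1/\delta)$, up to a burn-in and factors polynomial in the dimension and the inverse separation. Explosive dynamics and singular noise are allowed, and no norm bounds are assumed. The lower bound covers adaptive experiments and linear controllers of any order. The upper bound uses one trajectory, white-noise inputs and a static gain. As a consequence, under isotropic noise, every system with a bounded input matrix needs a number of samples exponential in its topological entropy per input. In contrast, integrator chains of any length are easy.

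## 1 Introduction

Consider the linear system

$$S:\qquad x_{t+1}=Ax_t+Bu_t+Hw_t, \tag{1}$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and noise $w_t\in\mathbb R^q$. When $S=(A,B,H)$ is unknown, the first task of a learner is to find a stabilizing controller. Many algorithms for the online Linear Quadratic Regulator (LQR) assume that this has already been done.

Tsiamis et al. (2022) showed that this task can require $\exp(n)$ samples. For non-explosive, robustly coupled systems they also gave an upper bound that is exponential in the controllability index. They asked when polynomially many samples suffice, and how the sample complexity scales with the controllability Gramian. Zeng et al. (2023) then found a second family of hard examples.

These results show that hard systems exist, but they do not decide whether a given system is hard. We show that one quantity decides it. The *noise-to-control ratio* $\gamma$ measures how much more strongly the noise drives the unstable modes than the input does. It is obtained from two Lyapunov equations. Our contributions are as follows.

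**A Characterization of Hard Systems.** The local sample complexity of every controllable system is polynomially equivalent to an explicit index built from $\gamma$. This gives a necessary and sufficient condition for learning to stabilize with $\mathrm{poly}(n)$ samples.

**Optimal Dependence on the Gramian.** When no eigenvalue is close to the unit circle, our upper and lower bounds are both linear in $\gamma^2\log(1/\delta)$. The remaining factors depend only on the dimension and the spectral gap.

**Limits of Adaptivity and Memory.** Adaptive exploration and dynamic controllers improve on white noise and static gains at most polynomially.

**An Entropy Lower Bound.** Under isotropic noise and for bounded $B$, every system needs at least $e^{2h/p}/\mathrm{poly}(n)$ input energy, where $h$ is its topological entropy. Random explosive systems with few inputs are therefore hard. Non-explosive systems that are not close to losing stabilizability are easy, whatever their controllability index.

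### 1.1 Related Work

**System Identification.** Least squares has finite-sample guarantees for non-explosive systems (Simchowitz et al., 2018), but can be inconsistent for explosive ones (Sarkar and Rakhlin, 2019). With singular noise, identification can take exponentially many samples (Tsiamis and Pappas, 2021). Our analysis never requires accurate estimates of $A$ and $B$.

**Learning Feedback Laws.** Upper bounds for stabilization appear in Dean et al. (2020) and Faradonbeh et al. (2019). Hu et al. (2022) and Zhang et al. (2024) exploit the unstable subspace to reduce the transient. Chen and Hazan (2021) and Ran-Milo et al. (2026) prove exponential lower bounds on start-up cost and on input dynamic range, respectively.

The closest works are Tsiamis et al. (2022) and Zeng et al. (2023). Each constructs two nearly indistinguishable systems that have no common stabilizing gain. Zeng et al. (2026) showed that the second pair does have a common *dynamic* controller, and asked how controller memory affects sample complexity. Our results answer this question in the local minimax sense. Instance-specific bounds for the excess control cost (Wagenmaker et al., 2021; Lee et al., 2026) apply after a system-dependent burn-in, so they do not determine the cost of stabilization.

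**Robust Control.** We use several classical ideas. The link between robust stabilization and the Hankel singular values of the unstable part is due to Glover (1986). Omitted values of analytic functions were used for gain margins by Khargonekar and Tannenbaum (1985), and for simultaneous stabilization by Blondel (1994). Topological entropy determines the data rate needed for stabilization (Nair and Evans, 2004). Our algorithm uses residual whiteness tests (Ljung, 1999), and its analysis compares graphs of systems in the spirit of Vinnicombe (1993).

### 1.2 Notation

We write $X'$ for the transpose, $X^*$ for the conjugate transpose and $\rho(X)$ for the spectral radius. The norm $\|\cdot\|$ is Euclidean or spectral. For a sequence, $\|a\|_2^2=\sum_k\|a_k\|_F^2$. For a proper rational matrix, $\|T\|_{\infty,r}=\sup_{|z|\ge r}\|T(z)\|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

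## 2 Problem Statement

The noise $w_t$ is i.i.d. standard Gaussian, and $x_0=0$.

**Assumption 1.** The matrices $A,B,H$ and the dimension $q$ are unknown. We have $1\le p,q\le n$, and $H$ has full column rank.

A *controller* is a real, causal, finite-dimensional linear time-invariant system that maps $x$ to $u$. It *stabilizes* $S$ if the closed-loop matrix has spectral radius less than one. A *learner* runs a policy $\pi$ for $N$ steps and then outputs a controller. The policy may be adaptive and randomized.

**Assumption 2.** The policy is *admissible* for the system on which it runs: $\mathbb E_{S,\pi}\sum_{t<N}\|u_t\|^2\le N\sigma_u^2$.

Throughout, we fix $\sigma_u>0$ and $0<\delta\le 1/300$, and write $\Lambda=\log(1/\delta)$. A learner *succeeds* on a set of systems if, on each of them, it is admissible and returns a stabilizing controller with probability at least $1-\delta$.

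A single known system can be stabilized without data, so instance-specific complexity needs a neighborhood. We use one that contains only systems which no admissible experiment can reliably distinguish from $S$.

**Definition 1 (Indistinguishable Systems).** The set $\mathcal N_N(S)$ consists of the systems $(A+HF,\,B+HD,\,H)$, with $F,D$ real, such that

$$\frac12\,\mathbb E_{S,\pi}\sum_{t<N}\|Fx_t+Du_t\|^2\le\frac{\Lambda}{8}\qquad\text{for every }\pi\text{ admissible for }S. \tag{2}$$

By the chain rule, the left side of (2) is the KL divergence of the data under $S$ from the data under the perturbed system. The set may contain slightly explosive systems even when $\rho(A)\le1$.

**Definition 2 (Local Sample Complexity).** $N_\star(S)$ is the least $N\ge1$ for which some learner succeeds on $\mathcal N_N(S)$. The learner may be designed with knowledge of $S$.

**Problem 1.** Which system-theoretic quantity determines $N_\star(S)$? For which classes is it polynomial in $n$?

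## 3 The Noise-to-Control Ratio

Fix $r>0$. Choose real coordinates in which $A=\mathrm{diag}(A_+,A_-)$, where $A_+$ contains exactly the eigenvalues of modulus greater than $r$. Let $B_+,H_+$ be the corresponding rows of $B,H$, and put $E=rA_+^{-1}$. Define the backward Gramians

$$W_B=\sum_{k\ge1}E^kB_+B_+'(E')^k,\qquad W_H=\sum_{k\ge0}E^kH_+H_+'(E')^k .$$

The first sum starts at $k=1$ because the input reacts to the noise with a delay of one step.

**Definition 3 (Noise-to-Control Ratio).** We set $\gamma_S(r)=\lambda_{\max}(W_B^{-1}W_H)^{1/2}$. If $A_+$ is empty, $\gamma_S(r)=0$. If $W_B$ is singular, $\gamma_S(r)=\infty$.

The ratio does not depend on the coordinates, and it is finite when $(A,B)$ is controllable. In that case

$$\gamma_S(r)=\max_{v\ne0}\frac{\|a_r(v)\|_2}{\|b_r(v)\|_2},\qquad a_r(v)=(v^*E^kH_+)_{k\ge0},\quad b_r(v)=(v^*E^{k+1}B_+)_{k\ge0}, \tag{3}$$

where $v$ ranges over complex vectors.

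For a given controller, let $T(z)$ be the closed-loop transfer matrix from $w$ to $u$. The next result is essentially classical. It says that $\gamma_S(r)$ is, up to a factor $2n$, the input effort needed to reject the noise with decay rate $r$ when the model is *known*.

**Proposition 1 (Control Effort).**

(a) If a controller achieves closed-loop spectral radius less than $r$, then $\gamma_S(r)\le\|T\|_{\infty,r}$. Moreover, $v^*H=-v^*BT(\lambda)$ whenever $v^*A=\lambda v^*$ and $|\lambda|\ge r$.

(b) If $\gamma_S(r)<\infty$, the *minimum-energy gain*
$$K=\big[\,-B_+'(W_B+B_+B_+')^{-1}A_+\quad 0\,\big]$$
satisfies $\rho(A+BK)\le r$ and $\|T\|_{\infty,r}\le2n\gamma_S(r)$. Moreover, there is an invertible real matrix $R$ such that
$$\Theta(z)=\big(I+K(zI-A-BK)^{-1}B\big)R^{-1}$$
has no poles in $|z|\ge r$ and is unitary on $|z|=r$.

A learner may ignore a stable mode only if the experiment is long enough to reveal that it is stable. The following index balances this time against the control effort.

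**Definition 4 (Stabilization Index).**
$$\chi(S)=\inf_{0<\eta\le1/2}\ \max\Big\{\frac1\eta,\ \frac{\gamma_S(1-\eta)^2}{\sigma_u^2}\Big\}.$$

## 4 Difficulty of Stabilization

**Theorem 1 (Sample Complexity of Stabilization).** Let $(A,B)$ be controllable.

(a) The local sample complexity satisfies
$$\frac{\chi(S)^{1/C}}{2n}\ \le\ N_\star(S)\ \le\ \big(n\chi(S)\big)^C\log\frac1\delta .$$

(b) If no eigenvalue of $A$ has modulus in $(1-\theta,1+\theta)$, where $0<\theta\le1/2$, then
$$\Big(\frac\theta n\Big)^C\frac{\gamma_S(1)^2}{\sigma_u^2}\log\frac1\delta\ \le\ N_\star(S)\ \le\ \Big(\frac n\theta\Big)^C\Big(1+\frac{\gamma_S(1)^2}{\sigma_u^2}\Big)\log\frac1\delta .$$

Both upper bounds are attained with white-noise inputs and a static gain.

The constant $C$ is absolute. In particular, it hides no dependence on matrix norms, eigenvector conditioning, the controllability index or a Riccati solution.

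Part (b) gives the optimal dependence on the controllability Gramian. For example, let $A$ be normal and $H=I$. In orthonormal coordinates $I\preceq W_H\preceq I/\theta$, so the complexity is linear in $1/\sigma_{\min}(W_B)$. In general, the Gramian must be restricted to the unstable modes, run backward in time, and measured against the noise Gramian.

**Corollary 1 (Poly($n$)-Stabilizable Classes).** Let $\mathscr C_n$ be classes of controllable systems of dimension $n$. The following are equivalent.

1. $\sup_{S\in\mathscr C_n}\chi(S)\le\mathrm{poly}(n)$.
2. For each $\delta$ there is an $N\le\mathrm{poly}(n)\log(1/\delta)$ such that one learner, using white noise and a static gain, succeeds on $\bigcup_{S\in\mathscr C_n}\mathcal N_N(S)$.
3. $\sup_{S\in\mathscr C_n}N_\star(S)\le\mathrm{poly}(n)$ for $\delta=1/300$.

These statements follow from the two theorems below, as shown in Appendix D.

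### 4.1 Sample Complexity Lower Bounds

**Theorem 2 (Lower Bounds for Every System).** Suppose that some learner succeeds on $\mathcal N_N(S)$.

(a) For every $0<s\le1/2$,
$$N\sigma_u^2\ge(s/n)^C\,\gamma_S(1+s)^2\,\Lambda .$$

(b) If $(A,B)$ is controllable, then
$$N\sigma_u^2\ge(2nN)^{-C}\,\gamma_S\Big(1-\frac{c}{n^6N}\Big)^2\Lambda .$$

The proof is in Appendix B. For part (a), only $B$ is perturbed, so the bound holds even if $A$ and $H$ are known. Replacing $B$ by $B+HD$ closes an additional feedback loop around $T$. If the controller tolerates rank-one perturbations of both signs at many scales, then a scalar projection of $T$ omits many values outside the unit disc. Schottky's theorem bounds such a function regardless of the order of the controller.

Part (b) must also account for modes on or just inside the unit circle. We construct an undetectable perturbation of $A$ that moves a weakly actuated mode outside. The corona theorem then combines the estimates for the marginal and the explosive modes. No separation between these two groups is needed.

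### 4.2 Sample Complexity Upper Bounds

**Theorem 3 (Upper Bounds for Every System).** Let $0<\eta\le1/2$. There is a learner, depending only on $n,p,N,\sigma_u,\delta,\eta$, that uses white-noise inputs, returns a static gain, and succeeds on $\mathcal N_N(S)$ for every $S$ such that

$$N\ \ge\ \Big(\frac n\eta\Big)^C\Big(1+\frac{\gamma_S(1-\eta)^2}{\sigma_u^2}\Big)\Lambda . \tag{4}$$

The learner considers all models whose residuals look like white noise uncorrelated with the input. It selects one with a small noise-to-control ratio and returns the minimum-energy gain of that model.

The selected model need not be close to $S$ in any matrix norm. We show instead that any two models passing the test have nearly the same *decaying* trajectories. Explosion of the state causes no difficulty, because in each window of data the initial state affects a scalar residual only through an $n$-dimensional space of sequences. The proof is in Appendix C.

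## 5 Hard and Easy Systems

The topological entropy of $A$ is $h(A)=\sum_i\log\max\{1,|\lambda_i(A)|\}$.

**Corollary 2 (Entropy Makes Learning Hard).** Suppose that $B=HJ$ for some matrix $J$, and that $h(A)\ge1$. Then
$$N_\star(S)\,\sigma_u^2\ \ge\ \frac{e^{2h(A)/p}}{(2n)^C\|J\|^2}\,\log\frac1\delta .$$

The condition $B=HJ$ always holds for full-rank noise. As an example, let $H=I$ and let $A$ have i.i.d. Gaussian entries with mean zero and variance $\varrho^2/n$, where $\varrho>1$. By the circular law (Tao and Vu, 2010), with probability tending to one,
$$h(A)\ge\Big(\log\varrho-\frac{1-\varrho^{-2}}2-o(1)\Big)n .$$
The leading coefficient is positive. Hence, for *every* $B$ with $\|B\|\le1$, the complexity is superpolynomial if $p=o(n/\log n)$, and exponential if $p$ is bounded.

**Corollary 3 (Non-Explosive Systems).** Suppose that $\rho(A)\le1$ and that $\sigma_{\min}([\,zI-A\ \ B\,])\ge\tau$ for all $|z|=1$, where $0<\tau\le1$. Then
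$$\gamma_S\Big(1-\frac{\tau^2}{32n}\Big)\le\frac{3\|H\|}\tau,\qquad N_\star(S)\le\Big(\frac{2n}\tau\Big)^C\Big(1+\frac{\|H\|^2}{\sigma_u^2}\Big)\log\frac1\delta .$$
The $n$-th order integrator, where $A$ has ones on the diagonal and superdiagonal and $B=e_n$, satisfies the hypothesis with $\tau=1/n$.

The integrator has the largest possible controllability index, and it is the system behind the exponential regret bound of Tsiamis et al. (2022). It can nevertheless be stabilized from polynomially many samples.

**Remark 1 (Earlier Examples).** Let $A$ have diagonal $(\lambda,0,\dots,0)$ and constant superdiagonal $\mu$, with $0<\mu<\lambda$. Let $B=\mu e_n$, and let $H=e_1$ or $H=I$. The left eigenvector for $\lambda$ is $v=(1,\mu/\lambda,\dots,(\mu/\lambda)^{n-1})'$. For $r<\lambda$, equation (3) gives
$$\gamma_S(r)=r^{-1}\|v'H\|\,(\lambda/\mu)^n,\qquad 1\le\|v'H\|\le\sqrt n .$$
The case $\lambda=1$ is the example of Tsiamis et al. (2022), which therefore remains exponentially hard under full-rank noise. The case $\lambda>1$ is that of Zeng et al. (2023), whose lower bound for static gains has order $((\lambda-1)/(2\mu))^{2n}$. For fixed $\lambda$, Theorem 1(b) gives the local rate $(\lambda/\mu)^{2n}$ up to $\mathrm{poly}(n)$ factors, for both static and dynamic controllers.

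## 6 Conclusion

Up to polynomial factors, learning to stabilize a system is hard exactly when stabilizing the known system with a small margin requires large inputs. The noise-to-control ratio measures both difficulties.

The result has three limitations. We have not optimized the exponents. For eigenvalues on or extremely close to the unit circle, we determine the complexity only up to a polynomial. Finally, our learner solves a nonconvex feasibility problem, and we do not claim that it runs in polynomial time. Finding an efficient learner with the same guarantee, and extending the characterization to partial observations, are natural next questions.

## References

- V. Blondel. *Simultaneous Stabilization of Linear Systems*. Springer, 1994.
- P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 2000.
- S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems Control Lett.*, 1987.
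- L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.*, 1962.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
- J. B. Conway. *Functions of One Complex Variable I*. Springer, 1978.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. On the sample complexity of the linear quadratic regulator. *Found. Comput. Math.*, 2020.
- M. K. S. Faradonbeh, A. Tewari and G. Michailidis. Finite-time adaptive stabilization of linear systems. *IEEE TAC*, 2019.
- K. Glover. Robust stabilization of linear multivariable systems: relations to approximation. *Int. J. Control*, 1986.
- Y. Hu, A. Wierman and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187, 2022.
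- P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE TAC*, 1985.
- B. Lee, A. Tsiamis, N. Matni, M. Morari and J. Lygeros. The fragility of learning LQG controllers. arXiv:2604.24442, 2026.
- L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 1999.
- G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.
- Y. Ran-Milo, A. Assos and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.
- T. Sarkar and A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019.
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. *COLT*, 2018.
- T. Tao and V. Vu. Random matrices: universality of ESDs and the circular law. *Ann. Probab.*, 2010.
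- A. Tsiamis and G. Pappas. Linear systems can be hard to learn. arXiv:2104.01120, 2021.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.
- G. Vinnicombe. Frequency domain uncertainty and the graph topology. *IEEE TAC*, 1993.
- A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.
- X. Zeng, Z. Liu, Z. Du, N. Ozay and M. Sznaier. On the hardness of learning to stabilize linear systems. *CDC*, 2023.
- X. Zeng, N. Ozay and M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.
- Z. Zhang, Y. Nakahira and G. Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234, 2024.

## A System Theoretic Preliminaries

Nothing in this appendix uses Assumption 1. The results therefore also apply to a *block* of $S$, meaning the triple obtained by keeping only the eigenvalues whose moduli lie in a given range.

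### A.1 Decay of Low-Order Sequences

A scalar sequence is a $(d,\eta)$-*sequence* if it has the form $a_k=\xi^*M^k\omega$, where $M$ is $d\times d$ and $\rho(M)\le1-\eta$. A vector or matrix sequence is a $(d,\eta)$-sequence if all its entries are. The property is preserved when $d$ increases or $\eta$ decreases.

**Lemma A.1 (Decay).** If $a$ is a $(d,\eta)$-sequence with $0<\eta\le1$, then

$$\sum_k\Big(1+\frac\eta{8d}\Big)^{2k}\|a_k\|_F^2\le2\|a\|_2^2, \tag{A.1}$$

$$\sum_{k\ge32d/\eta}\|a_k\|_F^2\le\frac1{25}\|a\|_2^2, \tag{A.2}$$

$$\sum_k\Big(1-\frac\eta{32d}\Big)^{-k}\|a_k\|\le6\sqrt{d/\eta}\,\|a\|_2 . \tag{A.3}$$

*Proof.* Let $s=\eta/(8d)$. It suffices to prove (A.1) for scalar sequences. If $\lambda_i$ are the eigenvalues of $M$, then
$$a(\zeta)=\sum_ka_k\zeta^k=\frac{P(\zeta)}{\prod_i(1-\lambda_i\zeta)},\qquad\deg P<d .$$
Put $\phi(\zeta)=\prod_i(\zeta-\bar\lambda_i)/(1-\lambda_i\zeta)$. The function $a/\phi$ is analytic on $|\zeta|\ge1$, including infinity. Its quadratic mean on $|\zeta|=1+s$ is thus at most its quadratic mean on $|\zeta|=1$, which equals $\|a\|_2$. On $|\zeta|=1+s$, each factor of $\phi$ has modulus at most
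$$\frac{1+s-|\lambda_i|}{1-(1+s)|\lambda_i|}\le1+\frac{2s}{\eta-s}\le1+\frac2{7d}.$$
Hence $|\phi|^2\le e^{4/7}<2$ there, which proves (A.1).

The left side of (A.2) is then at most $2e^{-4}\|a\|_2^2$. For (A.3), use $(1-s/4)^{-1}\le1+s/2$, Cauchy–Schwarz, and the bound $\sum_k\big(\frac{1+s/2}{1+s}\big)^{2k}\le18d/\eta$. ∎

### A.2 Proof of Proposition 1

**Part (a).** The modes outside radius $r$ must be controllable, so $W_B\succ0$. Let $X(z)$ be the closed-loop map from $w$ to $x$. Both $X$ and $T$ are analytic on $|z|\ge r$ and vanish at infinity, and
$$(zI-A)X=BT+H .$$
Multiplying by a left eigenvector and setting $z=\lambda$ gives the second claim.

Now multiply the rows belonging to $A_+$ by $v^*(I-zA_+^{-1})^{-1}$. On $|z|=r$ we obtain
$$-v^*A_+X_+-v^*B_+T=\sum_{k\ge0}(z/r)^kv^*E^kH_++\Big(\sum_{k\ge1}(z/r)^kv^*E^kB_+\Big)T .$$
The left side contains only negative powers of $z$. Orthogonal projection onto the nonnegative powers gives $\|a_r(v)\|_2\le\|T\|_{\infty,r}\|b_r(v)\|_2$.

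**Part (b).** If $A_+$ is empty, take $K=0$ and $R=I$. Otherwise, $A+BK$ is block triangular, and $T$ and $\Theta$ involve only the block of $A_+$. We may thus assume $A=A_+$. Dividing $A,B,H,z$ by $r$, we may also assume $r=1$.

Choose coordinates in which $W_B+BB'=I$. Then
$$W_B=EE',\qquad EE'+BB'=I,\qquad K=-B'A .$$
The matrix $A+BK=EE'E^{-1}$ is similar to $E'$, and so it is stable.

Let $Y=(I-zE)^{-1}$ and $\Psi=I-K(zI-A)^{-1}B=I-B'YB$. On $|z|=1$ we have $Y+Y^*-Y(I-EE')Y^*=I$. It follows that $\Psi\Psi^*=I-B'B\succ0$. With $R=(I-B'B)^{-1/2}$, the matrix $\Theta=(R\Psi)^{-1}$ is unitary on the circle.

On the circle we also have
$$T=\Psi^{-1}B'YH=\Theta\sum_{k\ge0}G_kz^k,\qquad G_k=RB'E^kH .$$
Since $BR^2B'=A'A-I$, the observability Gramian of $(E,RB')$ telescopes to $A'A=W_B^{-1}$. The Hankel operator $[G_{i+j}]$ therefore has rank at most $n$ and norm $\gamma_S(1)$.

The norms of its diagonal blocks sum to at most its nuclear norm, and so do the norms of its superdiagonal blocks. This gives the bound of Boyd and Doyle (1987), $\sum_k\|G_k\|\le2n\gamma_S(1)$. The maximum principle completes the proof. ∎

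### A.3 Changing the Radius

**Lemma A.2.** Let $r\le r'$.

(a) $\gamma_S(r')\le2n\gamma_S(r)$.

(b) Let $0<\theta<1$. Suppose that every eigenvalue of modulus greater than $r$ has modulus at least $r/(1-\theta)$, and that $r'/r\le1+\theta/(8n)$. Then $\gamma_S(r)/2\le\gamma_S(r')\le2\gamma_S(r)$.

*Proof.* For (a), assume $r<r'$ and $\gamma_S(r)<\infty$. Apply Proposition 1(a) at radius $r'$ to the minimum-energy gain at radius $r$.

In (b), the matrix $A_+$ is the same at both radii, and $a_r(v),b_r(v)$ are $(n,\theta)$-sequences. Passing to $r'$ multiplies their $k$-th terms by $(r'/r)^k$ and $(r'/r)^{k+1}$, respectively. By (A.1), each norm grows by a factor between $1$ and $2$. ∎

## B Lower Bounds for the Problem of Stabilization

Throughout this appendix, a learner succeeds on $\mathcal N_N(S)$, and $g=\sigma_u\sqrt{N/\Lambda}$.

### B.1 A Random Destabilizing Perturbation

We use the following consequence of Schottky's theorem (Conway, 1978, Ch. XII) and Cauchy's estimate. There is an absolute constant $C_{\rm Sch}$ such that every analytic function $f$ on the unit disc that omits $\pm1$ and has $|f(0)|\le2$ satisfies $|f'(0)|\le C_{\rm Sch}$.

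**Lemma B.1.** There is an absolute constant $C_0$ with the following property. For each $0<s\le1/2$ there is a random real $q\times p$ matrix $D_0$, with $\|D_0\|\le1$, such that
$$\mathbb P\big(\det(I-D_0T(z))=0\text{ for some }|z|>1\big)\ge\frac13$$
for every stable, strictly proper $p\times q$ rational matrix $T$ with $\|T\|_{\infty,1+s}\ge ns^{-C_0}$.

*Proof.* Let $m=\lceil4C_{\rm Sch}\log(3/s)\rceil$. Draw independently and uniformly two unit vectors $\xi\in\mathbb R^p$ and $\omega\in\mathbb R^q$, an index $j\in\{0,\dots,m-1\}$, and a sign. Set $D_0=\pm2^{-j}\omega\xi'$. The function $f(\zeta)=\xi'T(1/\zeta)\omega$ is analytic on the disc, has $f(0)=0$, and satisfies
$$\det(I-D_0T(1/\zeta))=1\mp2^{-j}f(\zeta).$$

Let $\|T\|_{\infty,1+s}$ be attained at $1/\zeta_0$. For any complex vector $y$ of dimension at most $n$, a uniform real unit vector has inner product at least $c\|y\|/\sqrt n$ in modulus with $y$, with probability at least $0.9$. This follows by considering the larger of $\mathrm{Re}\,y$ and $\mathrm{Im}\,y$. Applying this fact twice gives $|f(\zeta_0)|\ge c^2\|T\|_{\infty,1+s}/n$ with probability at least $0.8$. For $C_0$ large enough, this lower bound is at least $2^m$. Fix such $\xi$ and $\omega$.

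Call an index $j$ *omitted* if $f$ omits both $2^j$ and $-2^j$. For such $j$, rescaling and composing with an automorphism of the disc gives
$$(1-|\zeta|^2)|f'(\zeta)|\le C_{\rm Sch}2^j\qquad\text{whenever }|f(\zeta)|\le2^{j+1}.$$
Along the segment from $0$ to $\zeta_0$, let $t_j$ be the first radius at which $|f|=2^j$. Integrating the last bound shows that $\int_{t_j}^{t_{j+1}}dt/(1-t^2)\ge1/C_{\rm Sch}$ for each omitted $j$.

The integral over the whole segment is at most $\frac12\log(3/s)$. Hence at most $m/8$ indices are omitted. The probability of a zero is therefore at least $0.8\cdot\frac78\cdot\frac12>\frac13$. ∎

### B.2 From a Learner to a Robust Controller

**Lemma B.2.** Suppose that $\mathbb E_{S,\pi}\sum_{t<N}\|Fx_t\|^2\le\Lambda/16$ for all $\pi$ admissible for $S$. Then, for every $0<s\le1/2$, some controller stabilizes $(A+HF,B,H)$ with
$$\|T\|_{\infty,1+s}\le4gns^{-C_0}.$$

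*Proof.* Let $S_D=(A+HF,B+HD,H)$. By the triangle inequality, $S_D\in\mathcal N_N(S)$ whenever $\|D\|\le1/(4g)$.

For such $D$, let $\mathcal F_D$ be the event that the output of the learner does not stabilize $S_D$. It has probability at most $\delta$ under $S_D$. Data processing for the KL divergence, together with (2), gives $\Lambda/8\ge\mathbb P_S(\mathcal F_D)\Lambda-\log2$. Therefore
$$\mathbb P_S(\mathcal F_D)\le\frac18+\frac{\log2}{\log300}<\frac14 .$$

Suppose that the conclusion fails, and take any controller that stabilizes $S_0$. Its closed-loop characteristic polynomial on $S_D$ equals the one on $S_0$ multiplied by $\det(I-DT(z))$. Draw $D=D_0/(4g)$ independently of the data. By Lemma B.1 applied to $T/(4g)$, the controller fails on $S_D$ with probability at least $1/3$.

Averaging over the output of the learner under $S$ gives
$$1\le\mathbb P_S(\mathcal F_0)+3\,\mathbb E_D\,\mathbb P_S(\mathcal F_D)<1,$$
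which is a contradiction. ∎

### B.3 Modes Near the Unit Circle

For the rest of this appendix, let $\eta=10^{-4}/(n^3N)$.

**Lemma B.3.** Let $(A,B)$ be controllable. Let $S_1=(A_1,B_1,H_1)$ be a block of $S$ whose eigenvalues have moduli in $[1-\eta/2,\,1+\eta]$. Then
$$\Gamma:=\gamma_{S_1}(1-\eta)\le576\,gn^3\eta^{-C_0}.$$

*Proof.* We may assume $\Gamma>g$.

**Step a) Normalization.** Let $E=(1-\eta)A_1^{-1}$. Choose coordinates on the block in which $\Gamma^2W_B+W_H=I$. Then
$$I=EE'+\Gamma^2EB_1B_1'E'+H_1H_1' .$$
The eigenvalues of $E$ have moduli in $[\frac{1-\eta}{1+\eta},\,1-\frac\eta2]$. Hence $\mathrm{tr}(I-EE')\le-\log\det(EE')\le5n\eta$. This gives $\|E^{-1}\|\le1+3n\eta$, and so
$$\|A_1\|\le1+3n\eta,\qquad\|B_1\|\le3\sqrt{n\eta}/\Gamma. \tag{B.1}$$

By the definition of $\Gamma$, some unit vector $v_0$ has $v_0'W_Hv_0=1/2$. The sequence $v_0'E^kH_1$ is an $(n,\eta/2)$-sequence. Its terms have norm at most $\|H_1\|$, because $\|E\|\le1$. By (A.2), $\lceil64n/\eta\rceil\|H_1\|^2\ge12/25$. Thus
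$$\|H_1\|\ge\tfrac1{12}\sqrt{\eta/n}. \tag{B.2}$$

**Step b) An undetectable perturbation.** Put $\beta=8n^2\eta$ and $F_1=\beta H_1'A_1/\|H_1\|^2$. Let $F$ act as $F_1$ on the block and as zero on the other coordinates. For $k<N$ we have $\|A_1\|^{k+1}\le2$. By (B.1) and (B.2),
$$\|FA^kH\|\le16n^2\eta,\qquad\|FA^kB\|\le576n^3\eta/\Gamma .$$
Use Young's inequality for the contribution of the input, and independence for that of the noise. Every admissible policy then satisfies
$$\Big(\mathbb E_{S,\pi}\sum_{t<N}\|Fx_t\|^2\Big)^{1/2}\le576n^3\eta N\,\frac{\sigma_u\sqrt N}{\Gamma}+16n^{5/2}\eta N\le\frac{\sqrt\Lambda}4,$$
where the last step uses $\Gamma>g$. So Lemma B.2 applies to $F$.

**Step c) A weakly actuated unstable mode.** The perturbed block is
$$A_1+H_1F_1=\big(I+\beta H_1H_1'/\|H_1\|^2\big)A_1 .$$
Its determinant has modulus at least $(1+\beta)|\det A_1|$. It therefore has an eigenvalue $\lambda$ with
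$$|\lambda|\ge(1+\beta)^{1/n}(1-\eta/2)\ge1+7n\eta .$$
Let $v$ be a unit left eigenvector for $\lambda$. Then
$$1+7n\eta\le\big(1+\beta\|v^*H_1\|/\|H_1\|\big)(1+3n\eta),$$
which implies $\|v^*H_1\|\ge\|H_1\|/(4n)$.

Extended by zeros, $v$ is a left eigenvector of $A+HF$. By Proposition 1(a), (B.1) and (B.2), every controller that stabilizes $(A+HF,B,H)$ satisfies
$$\|T(\lambda)\|\ge\frac{\|v^*H_1\|}{\|B_1\|}\ge\frac{\Gamma}{144n^2}.$$
Lemma B.2 with $s=\eta$ completes the proof. ∎

### B.4 Proof of Theorem 2

Lemma B.2 with $F=0$, together with Proposition 1(a), gives
$$\gamma_S(1+s)\le4gns^{-C_0}\qquad(0<s\le1/2). \tag{B.3}$$
This proves part (a).

For part (b), set
$$s=\frac{\eta}{(16n)^2},\qquad s_0=\frac{s}{48n},\qquad r=1-s_0 .$$
Note that $s_0=c/(n^6N)$.

**Step a) Two overlapping blocks.** Let $S_1$ be the block with moduli in $(r,1+\eta]$. Let $S_2$ be the block with moduli greater than $1+s$. By Lemma A.2(a), and by Lemma A.2(b) with $\theta=s/2$,
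$$\gamma_{S_1}(r)\le2n\gamma_{S_1}(1-\eta),\qquad\gamma_{S_2}(r)\le2\gamma_{S_2}(1+s_0)\le2\gamma_S(1+s_0).$$
The last inequality holds because passing to a block restricts the maximum in (3). By Lemma B.3 and (B.3), both ratios are at most $(2nN)^Cg$.

**Step b) A bounded splitting.** Let $E=rA_+^{-1}$. For an eigenvalue $\lambda$ of $A_+$, put $\nu=r/\lambda$ and $\phi_\nu(\zeta)=(\zeta-\nu)/(1-\bar\nu\zeta)$. Counting algebraic multiplicities, define
$$f_1=\prod_{|\lambda|>1+\eta}\phi_\nu,\qquad f_2=\prod_{r<|\lambda|\le1+s}\phi_\nu .$$
The factors of $f_1$ have $1-|\nu|\ge\eta/2$, and those of $f_2$ have $1-|\nu|\le2s$. On the unit disc,
$$1-|\phi_\nu(\zeta)|^2=\frac{(1-|\nu|^2)(1-|\zeta|^2)}{|1-\bar\nu\zeta|^2}\le4\min\Big\{\frac{1-|\nu|}{1-|\zeta|},\frac{1-|\zeta|}{1-|\nu|}\Big\}.$$
If $1-|\zeta|\le\sqrt{s\eta}$, this is at most $8\sqrt{s/\eta}=1/(2n)$ for every factor of $f_1$. Otherwise the same bound holds for every factor of $f_2$. Hence $|f_1|+|f_2|\ge1/2$ on the disc.

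The corona theorem (Carleson, 1962) states the following. If $f_1,f_2$ are analytic on the disc, bounded by one, and satisfy $|f_1|+|f_2|\ge1/2$, then $f_1g_1+f_2g_2=1$ for some analytic $g_1,g_2$ bounded by an absolute constant.

Put $\psi_i=f_ig_i$. For a given $v$, let $v_i^*=v^*\psi_i(E)$, so that $v=v_1+v_2$. The matrix $f_i(E)$ vanishes on the modes outside $S_i$. Therefore $v_i$ is supported on the block $S_i$.

**Step c) Combining the bounds.** Write $\psi_i(\zeta)=\sum_j\psi_{ij}\zeta^j$. Then $b_r(v_i)_k=\sum_j\psi_{ij}\,b_r(v)_{k+j}$. This Toeplitz operator has norm at most $\sup|\psi_i|\le C$. Consequently,
$$\|a_r(v)\|_2\le\sum_{i=1}^2\gamma_{S_i}(r)\|b_r(v_i)\|_2\le(2nN)^Cg\,\|b_r(v)\|_2 .$$
So $\gamma_S(1-s_0)\le(2nN)^Cg$, which proves part (b). ∎

## C Upper Bounds for the Problem of Stabilization

### C.1 Algorithm

Given $0<\eta\le1/2$, define
$$\sigma=\frac{\sigma_u}{\sqrt p},\quad\hat\eta=\frac\eta{64n},\quad\hat r=1-\hat\eta,\quad\ell=\Big\lceil\frac{1800n^2}{\hat\eta}\Big\rceil,\quad L=3\ell,\quad m=\Big\lfloor\frac NL\Big\rfloor,$$
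$$\epsilon=\frac{3\big(\sqrt{2nL}+\sqrt{2\log(2/\delta)}\big)}{\sqrt m},\qquad\bar\gamma=\frac{\eta\sigma}{2\cdot10^5\,n^5\epsilon}.$$

Apply i.i.d. Gaussian inputs with mean zero and covariance $\sigma^2I$. Split the data into $m$ consecutive windows of length $L$.

A model $\hat S=(\hat A,\hat B,\hat H)$ satisfying Assumption 1 is *consistent* if the following two conditions hold.

1. There are vectors $\hat w_t$ such that $x_{t+1}=\hat Ax_t+\hat Bu_t+\hat H\hat w_t$ for all $t<N$.
2. Let the $j$-th column of $U$ stack the vectors $u_t/\sigma$ of window $j$. Let the $j$-th column of $\hat V$ stack the vectors $\hat w_t$ of that window. Then $\hat\Xi=\begin{bmatrix}U\\\hat V\end{bmatrix}$ satisfies $\|\hat\Xi\hat\Xi'/m-I\|\le\epsilon$.

The learner selects any consistent model with $\gamma_{\hat S}(\hat r)\le\bar\gamma$, and returns its minimum-energy gain $\hat K$ at radius $\hat r$. If there is no such model, it returns zero. The conditions are semialgebraic, so a measurable selection exists.

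### C.2 Analysis of Consistent Models

**Lemma C.1 (Transfer of Trajectories).** Let $\epsilon\le1/2$, and let $S_i=(A_i,B_i,H_i)$, $i=1,2$, be consistent. Let $(x,u,w)$ be any real trajectory of $S_1$ with $x_0=0$. Suppose that every fixed linear function of $(x_k,u_k,w_k)$ is a $(2n,\hat\eta)$-sequence. Then $(x,u)$ is also a trajectory of $S_2$, for a noise sequence $\tilde w$ with
$$\|\tilde w\|_2\le6\sqrt n\,\big(\|w\|_2+\epsilon\|u\|_2/\sigma\big).$$
Moreover, $\tilde w_k$ is a fixed linear function of $(x_k,u_k,w_k)$.

*Proof.* Fix $\xi\in\mathbb R^n$ and let $\alpha=\|H_2'\xi\|$. Along any trajectory of $S_1$, define
$$y_k=\xi'(x_{k+1}-A_2x_k-B_2u_k)=\xi'\big((A_1-A_2)x_k+(B_1-B_2)u_k+H_1w_k\big).$$
Stacked over any $L$ consecutive steps, this has the form $y=f+M_uu/\sigma+M_ww$. The matrices $M_u,M_w$ are fixed, and $f$ is the response to the initial state of the window. It lies in the space
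$$\mathcal E_L=\big\{(\xi'(A_1-A_2)A_1^kx)_{0\le k<L}:x\in\mathbb R^n\big\},$$
which has dimension at most $n$. Let $\Pi$ be the orthogonal projector onto $\mathcal E_L^\perp$, and put $M=\Pi[M_u\ M_w]$.

**Step a) Bounds from the data.** The observed data form a trajectory of both models. Let $\Xi_i$ and $V_i$ be the matrices in the consistency test for $S_i$. Then
$$M\Xi_1=\Pi(I_L\otimes\xi'H_2)V_2 .$$
Consistency gives $\|M\|\le\alpha\sqrt{(1+\epsilon)/(1-\epsilon)}\le2\alpha$.

Now multiply the identity on the right by $U'/m$. The matrix $\Xi_1U'/m$ is within $\epsilon$ of $\begin{bmatrix}I\\0\end{bmatrix}$, and $\|V_2U'/m\|\le\epsilon$. Hence $\|\Pi M_u\|\le3\epsilon\alpha$.

Return to the trajectory in the statement, and let $y$ be its sequence. Delay the trajectory by $\ell$ steps, and let $\bar y\in\mathbb R^L$ consist of the first $L$ terms of the delayed sequence. We have shown that
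$$\|\Pi\bar y\|\le3\alpha\big(\|w\|_2+\epsilon\|u\|_2/\sigma\big). \tag{C.1}$$

**Step b) Removing the projector.** We use a pointwise bound for exponential sums, of the kind proved by Borwein and Erdélyi (2000). The orthogonal projector onto $\mathcal E_\ell$ has trace at most $n$. So there is a position $j<\ell$ such that $|f_j|^2\le(n/\ell)\|f\|^2$ for all $f\in\mathcal E_\ell$. Every segment of length $\ell$ of an element of $\mathcal E_L$ belongs to $\mathcal E_\ell$. Therefore
$$|f_t|\le\sqrt{n/\ell}\,\|f\|\qquad\text{for all }f\in\mathcal E_L\text{ and }\ell\le t<2\ell .$$

Let $f\in\mathcal E_L$ be a unit vector. The first third of $\bar y$ vanishes. Apply (A.3) on the middle third and (A.2) on the last third. This gives
$$|f'\bar y|\le\sqrt{n/\ell}\cdot6\sqrt{2n/\hat\eta}\,\|y\|_2+\tfrac15\|y\|_2\le\tfrac25\|y\|_2 .$$
By (A.2) we also have $\|\bar y\|\ge\frac9{10}\|y\|_2$. Thus $\|\Pi\bar y\|\ge\frac12\|y\|_2$, and (C.1) yields
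$$\|y\|_2\le6\|H_2'\xi\|\big(\|w\|_2+\epsilon\|u\|_2/\sigma\big).$$

Taking $\xi\in\ker H_2'$ shows that $x_{k+1}-A_2x_k-B_2u_k=H_2\tilde w_k$ for a unique $\tilde w_k$. This vector is linear in $(x_k,u_k,w_k)$. Taking $\xi$ with $H_2'\xi=e_i$ bounds the $i$-th coordinate of $\tilde w$. ∎

### C.3 Sensitivity of Stabilization

**Lemma C.2.** Let $\epsilon\le1/2$, and let $S$ and $\hat S$ be consistent. If $\gamma_S(1-\eta)\le\bar\gamma$ and $\gamma_{\hat S}(\hat r)\le\bar\gamma$, then $\rho(A+B\hat K)<1$.

*Proof.* Let $K,T$ be given by Proposition 1(b) for $S$ at radius $1-\eta$. Let $\hat K,\hat R,\hat\Theta,\hat T$ be given by the same result for $\hat S$ at radius $\hat r$. Define
$$\mathcal P=[\,zI-A\ \ {-B}\,],\qquad\hat{\mathcal P}=[\,zI-\hat A\ \ {-\hat B}\,],\qquad\mathcal K=\hat R\,[\,-\hat K\ \ I\,],$$
$$\Phi=\begin{bmatrix}I\\K\end{bmatrix}(zI-A-BK)^{-1}H,\qquad\hat Z=\begin{bmatrix}(zI-\hat A-\hat B\hat K)^{-1}\hat B\hat R^{-1}\\\hat\Theta\end{bmatrix}.$$
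Then $\mathcal P\Phi=H$, $\hat{\mathcal P}\hat Z=0$ and $\mathcal K\hat Z=I$.

**Step a) From the system to the model.** Each column of $\Phi$ is the $z$-transform of a trajectory of $S$ driven by a unit impulse in $w$. This trajectory has $\|u\|_2\le2n\bar\gamma\le\sigma/\epsilon$. Linear functions of it are $(n+1,\eta)$-sequences, where the extra dimension accounts for the impulse.

Lemma C.1 gives $\hat{\mathcal P}\Phi=\hat H\Delta_1$. The coefficients of $\Delta_1$ form a $(2n,\eta)$-sequence of norm at most $12n$. By (A.3),
$$\|\Delta_1\|_{\infty,\hat r}\le102\,n^{3/2}\eta^{-1/2}.$$

Let $\Phi_x$ be the upper block of $\Phi$; the lower block is $T$. The identity $\hat{\mathcal P}\Phi=\hat H\Delta_1$ can be written as
$$(zI-\hat A-\hat B\hat K)\Phi_x=\hat B\hat R^{-1}\mathcal K\Phi+\hat H\Delta_1 .$$
Since $T=\hat K\Phi_x+\hat R^{-1}\mathcal K\Phi$, we get $T=\hat\Theta\,\mathcal K\Phi+\hat T\Delta_1$. The matrix $\hat\Theta$ is unitary on $|z|=\hat r$, and $\mathcal K\Phi$ is analytic on $|z|\ge\hat r$. The maximum principle gives
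$$\|\mathcal K\Phi\|_{\infty,1}\le2n\bar\gamma\big(1+\|\Delta_1\|_{\infty,\hat r}\big)\le206\,n^{5/2}\eta^{-1/2}\bar\gamma. \tag{C.2}$$

**Step b) From the model to the system.** Each column of $\hat Z$ is the transform of a noise-free trajectory of $\hat S$ that starts at zero. It has $\|u\|_2\le\|\hat\Theta\|_{\infty,1}\le1$, and linear functions of it are $(n+1,\hat\eta)$-sequences. Lemma C.1 and (A.3) give $\mathcal P\hat Z=H\Delta_2$, where
$$\|\Delta_2\|_{\infty,1}\le6\sqrt{2n/\hat\eta}\cdot6n\epsilon/\sigma\le408\,n^2\eta^{-1/2}\epsilon/\sigma. \tag{C.3}$$

**Step c) Stability.** Fix $|z|\ge1$ and let $Z=\hat Z-\Phi\Delta_2$. Then
$$\mathcal PZ=0,\qquad\mathcal KZ=I-\mathcal K\Phi\Delta_2 .$$
By (C.2), (C.3) and the choice of $\bar\gamma$, we have $\|\mathcal K\Phi\Delta_2\|\le1/2$. So $\mathcal KZ$ is invertible.

The pair $(A,B)$ is stabilized by $K$, so $\ker\mathcal P(z)$ has dimension $p$. The columns of $Z$ therefore span this kernel, and $\mathcal K$ is injective on it. If $(A+B\hat K)x=zx$, then $(x,\hat Kx)$ lies in the kernels of both $\mathcal P(z)$ and $\mathcal K$. Hence $x=0$. ∎

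### C.4 Proof of Theorem 3

Write $\gamma=\gamma_S(1-\eta)$.

**Step a) Success on $S$.** For the true system, $\Xi$ is a standard Gaussian matrix with $m$ columns and at most $2nL$ rows. If $m\ge2nL$, its singular values lie within $\sqrt{2nL}+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So if $\epsilon\le1/2$, the system $S$ is consistent with probability at least $1-\delta$.

Suppose also that $2n\gamma\le\bar\gamma$. By Lemma A.2(a), $S$ is then eligible for selection whenever it is consistent. By Lemma C.2, the gain of every eligible model stabilizes $S$.

We have $L\le Cn^3/\eta$, and $\epsilon^2\le CnL^2\Lambda/N$ for $N\ge L$. Both requirements therefore hold if
$$N\ge Cn^{20}\eta^{-4}\big(1+\gamma^2/\sigma_u^2\big)\Lambda. \tag{C.4}$$

**Step b) Success on $\mathcal N_N(S)$.** Let $\tilde S=(A+HF,B+HD,H)\in\mathcal N_N(S)$. For the white-noise policy, condition (2) reads
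$$N\sigma^2\|D\|_F^2+\sum_{t<N}\sum_{k<t}\big(\sigma^2\|FA^kB\|_F^2+\|FA^kH\|_F^2\big)\le\Lambda/4 .$$
So for $k\le N/2$, each of $\sigma\|D\|$, $\sigma\|FA^kB\|$ and $\|FA^kH\|$ is at most $\sqrt{\Lambda/N}$.

Take $K,T,\Phi$ as in Lemma C.2, and let $\Delta=[F\ D]\Phi$. The coefficients of $T$ satisfy $\|T_j\|\le2n\gamma$. The coefficients of $\Delta$ are $\Delta_0=0$ and
$$\Delta_k=FA^{k-1}H+\sum_{j=1}^{k-1}FA^{k-1-j}BT_j+DT_k\qquad(k\ge1).$$
Hence $\|\Delta_k\|\le\sqrt{\Lambda/N}\,(1+2n\gamma k/\sigma)$ for $k\le N/2$.

These coefficients form a $(2n,\eta)$-sequence. By (A.2), the terms with $k<64n/\eta$ carry at least $24/25$ of its squared norm. If the constant in (4) is large enough, then (A.3) gives $\|\Delta\|_{\infty,\hat r}\le1/2$.

It follows that $K$ achieves spectral radius less than $\hat r$ on $\tilde S$, with noise-to-input map $T(I-\Delta)^{-1}$. Proposition 1(a) gives $\gamma_{\tilde S}(1-\hat\eta)\le4n\gamma$.

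Finally, run the algorithm with parameter $\hat\eta$ in place of $\eta$. Condition (4) implies the corresponding condition (C.4) for every $\tilde S\in\mathcal N_N(S)$. Step a) then applies to each of these systems. ∎

## D Proofs of Theorem 1 and the Corollaries

### D.1 Proof of Theorem 1

For (a), Theorem 2(b) with $N=N_\star(S)$ gives $\chi(S)\le(2nN_\star(S))^C$. For the upper bound, choose $\eta$ so that the maximum in Definition 4 is at most $2\chi(S)$, and apply Theorem 3. Constant factors are absorbed because $\chi(S)\ge2$.

For (b), let $s=\theta/(32n)$. By Lemma A.2(b), applied with $\theta/2$, both $\gamma_S(1-s)$ and $\gamma_S(1+s)$ are within a factor $2$ of $\gamma_S(1)$. Now apply Theorem 2(a), and Theorem 3 with $\eta=s$. ∎

### D.2 Proof of Corollary 1

Suppose that $\chi(S)\le Q(n)$ on $\mathscr C_n$, and let $\eta=1/(2Q(n))$. By Lemma A.2(a), $\gamma_S(1-\eta)^2\le8n^2Q(n)\sigma_u^2$ for every $S$ in the class. Theorem 3 with this common $\eta$ gives statement 2. Statement 2 implies statement 3 by definition. Statement 3 implies statement 1 by Theorem 1(a). ∎

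### D.3 Proof of Corollary 2

We may assume that $S$ is stabilizable, since otherwise no learner succeeds. Let $r=1+1/(2n)$. Then $-\log|\det E|\ge h(A)-1/2>0$.

Put $W=W_B+B_+B_+'$. Since $W_B=EWE'$, we have $\det(W_B^{-1}W)\ge e^{2h(A)-1}$. At most $p$ eigenvalues of $W_B^{-1}W$ differ from one. Hence the largest is at least $e^{(2h(A)-1)/p}$.

The relation $B=HJ$ gives $W\preceq\|J\|^2W_H$. Therefore $\gamma_S(r)^2\ge e^{(2h(A)-1)/p}/\|J\|^2$, and Theorem 2(a) completes the proof. ∎

### D.4 Proof of Corollary 3

Let $\eta=\tau^2/(32n)$ and $r=1-\eta$. We may assume that $A_+$ is nonempty. Let $\Pi_+$ map the state to its $A_+$ coordinates. For $v\ne0$, define the rows $y_k=v^*E^k\Pi_+$ and put $\Sigma=\sum_{k\ge0}\|y_k\|^2$.

Choose the $A_+$ coordinates so that $\sum_{k\ge0}E^k\Pi_+\Pi_+'(E')^k=I$. Then $\Sigma=\|v\|^2$ and $\Pi_+\Pi_+'=I-EE'$. Since $\rho(A)\le1$, we have $\lambda_{\min}(EE')\ge\det(EE')\ge r^{2n}$. Hence
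$$\|y_0\|^2\le2n\eta\,\Sigma=\tau^2\Sigma/16 .$$

We have $y_{k+1}A=ry_k$. So $Y(\zeta)=\sum_{k\ge1}y_k\zeta^k$ satisfies $Y(\zeta)(A-r\zeta I)=r\zeta y_0$. On $|\zeta|=1$ we also have $\sigma_{\min}([\,r\zeta I-A\ \ B\,])\ge\tau/2$. Parseval's identity gives
$$\frac{\tau^2}4\big(\Sigma-\|y_0\|^2\big)\le\|y_0\|^2+\|b_r(v)\|_2^2 .$$
Thus $\|b_r(v)\|_2^2\ge\tau^2\Sigma/9$, while $\|a_r(v)\|_2^2\le\|H\|^2\Sigma$. This proves the bound on $\gamma_S(r)$, and Theorem 3 gives the bound on $N_\star(S)$.

For the integrator, let $y=(y_1,\dots,y_n)$ now be any complex row, and let $f=y\,[\,zI-A\ \ B\,]$. Then
$$f_1=(z-1)y_1,\qquad f_i=(z-1)y_i-y_{i-1}\quad(2\le i\le n),\qquad f_{n+1}=y_n .$$
Solve these equations forward if $|z-1|\ge1$, and backward otherwise. In both cases $|y_i|\le\sqrt n\,\|f\|$ for all $i$. Hence $\|y\|\le n\|f\|$, so the hypothesis holds with $\tau=1/n$. ∎
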